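# Comparing Spliced Time Series Under Arbitrary Metrics Using Lattice Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are often cut, joined, repaired and repeated before they are compared. A pool of sketches approximates the Euclidean distance between any two intervals of a fixed series, but a single concatenation creates linearly many intervals that the pool has never seen.

We give a randomized data structure that maintains series of length at most $n$ under cutting, concatenation and copying. It returns a $(1\pm\epsilon)$ approximation of the position-by-position distance between any two intervals of equal length. The amortized time per operation is
$$\epsilon^{-2}\,2^{O((\log n\log\log n)^{1/3})},$$
up to factors polylogarithmic in $1/\epsilon$, the number of operations and the spread of the distances. The observations may lie in any metric space, accessed only through distance evaluations, and their distances may be combined by any fixed $L_p$ norm with $p<\infty$. To our knowledge, no $n^{o(1)}$ bound has been published for these operations, even for binary strings under Hamming distance.

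Our approach stores random samples from a few earlier comparisons and answers each new comparison through a chain of stored ones. Aligning the chain is an integer problem, which we solve by lattice reduction.

## 1 Introduction

Databases of network traffic, prices and sensor readings rarely keep a series as it was recorded. Missing readings are inserted, faulty stretches are removed, and old versions are retained. Analysis creates further series: to test whether one week is typical, we repeat it and compare the result with the whole year. We call a series obtained by such operations *spliced*. It may be very long although only a few operations separate it from series already stored.

Indyk, Koudas and Muthukrishnan [18] showed that finding representative trends comes down to comparing many intervals quickly. They precompute a pool of random projections and combine two of them to represent any interval. This has two limitations. First, the pool describes a fixed series: joining two series creates up to $\ell-1$ new intervals of each length $\ell$, and each needs a sketch. Second, the distance must admit small sketches, which already fails for $L_p$ with $p>2$ [5].

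For testing *equality*, the first limitation was overcome long ago: strings can be split, concatenated and compared in polylogarithmic time [24, 16]. We prove a counterpart for approximate *distance* that removes both limitations. For any fixed power of any metric, the amortized time per operation is $2^{O((\log n\log\log n)^{1/3})}$, apart from $\epsilon^{-2}$ and the polylogarithmic factors noted above. The answers are correct with high probability, even if operations depend on earlier answers. If we allow $n^{O(1/\log\log n)}$ time instead, the amortized number of metric evaluations becomes polylogarithmic. For general metrics, approximation, randomization and amortization are each necessary.

Section 2 gives examples and Section 3 defines the problem. Section 4 considers exact algorithms. Section 5 presents our approach and proves its accuracy, and Section 6 bounds its running time. Section 7 treats representative trends and compressed series. Section 8 discusses related work and Section 9 concludes.

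## 2 Examples of Spliced Series

**Relaxed Periods.** A prefix of $V$ is a good relaxed period [18] if repeating it gives a series close to $V$. The repetition can be built by $O(\log n)$ cuts and concatenations, after which one comparison evaluates it. The same works for a template such as five copies of a weekday followed by two copies of a holiday. ∎

**Repairs.** Inserting one observation takes a constant number of operations, yet it shifts every later observation. Insert a 1 at the front of 01010101 and drop the last symbol. The result differs from the original in every position. ∎

**General Observations.** An observation may be a location on a road network, a histogram or a log message, compared by travel time, earth mover's distance or edit distance. We may have nothing more than a subroutine that evaluates this distance. ∎

## 3 Definitions

Logarithms are to base 2, and $p\ge1$ is a fixed constant.

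**Definition 1** *A* cost of order $p$ *is a symmetric nonnegative function $c$ on pairs of observations such that $c(a,a)=0$ and $c(a,e)\le 2^{p-1}(c(a,b)+c(b,e))$. For sequences $x,y$ of equal length, let $D(x,y)=\sum_t c(x_t,y_t)$.*

The $p$-th power of any metric is such a cost. Thus $D$ covers Hamming distance, the sum of squares, and the $p$-th power of $L_p$ distance. Repeatedly halving a chain gives
$$c(a_0,a_m)\le (2m)^{p-1}\sum_{i=1}^m c(a_{i-1},a_i). \tag{1}$$
We assume that all nonzero costs lie in $[1,\Phi]$.

**Definition 2** *The* splicing problem *is to process the following operations online, starting from an empty collection of series.*

- *Make: add a series consisting of one given observation.*
- *Concatenate: add the concatenation of two existing series.*
- *Cut: add a given interval of an existing series.*
- *Query: given equally long intervals $x,y$ of existing series, return a number in $(1\pm\epsilon)D(x,y)$.*

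*Operations do not destroy their arguments.*

There are at most $g$ operations, of which $q$ are queries, and all lengths are at most $n\ge16$. The parameters $g,n,\Phi$ and $\epsilon\in(0,1/2]$ are known in advance. Evaluating $c$, arithmetic on costs and drawing a uniform random real each take unit time. The notation $\tilde O$ hides powers of $\log(gn\Phi/\epsilon)$, and all hidden constants may depend on $p$. "With high probability" means with probability at least $1-(gn)^{-2}$.

We store the series in persistent AVL trees with observations at the leaves (see [27]). Each update deterministically creates $O(\log n)$ nodes, so there are at most $G=O(g\log n)$ nodes. Each node represents a series whose observations can be read in $O(\log n)$ time. An *interval* is given by a node, a start and a length, so there are at most $Gn^2$ intervals.

## 4 Exact Algorithms

The brute force algorithm spends $O(n)$ evaluations on a query. For general costs, neither exact nor deterministic algorithms can do better.

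**Theorem 4.1** *There is a sequence of $O(n)$ operations on which each of the following needs $\Omega(n^2)$ evaluations for some cost of order 1: an algorithm that answers all queries exactly with probability at least $2/3$, and a deterministic algorithm with $\epsilon=1/2$.*

**Proof.** Build a series $V$ of $n$ distinct observations, all at cost 1 from each other. Let $m=\lfloor n/3\rfloor$, and compare $V[0,m)$ with $V[T,T+m)$ for $m\le T<2m$. These queries involve $m^2$ distinct pairs of observations.

Raising the cost of any one pair to 2 preserves the triangle inequality and changes an answer. An exact algorithm must therefore evaluate each pair with probability at least $1/3$.

If a deterministic algorithm makes fewer than $m^2/10$ evaluations, then some query has fewer than $m/10$ of its pairs evaluated. Its pairs are disjoint, so we may lower the costs of the others to 0. The algorithm returns the same answer, although the distance has fallen from $m$ to below $m/10$. ∎

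## 5 Sampling Approach

Our main result has a parameter $\beta$ that trades time for evaluations.

**Theorem 5.1** *Let $c$ be a cost of fixed order with nonzero values in $[1,\Phi]$. Let $2\le\beta\le\log n$ be an integer and put $B=2^{\sqrt{(\log n)(\log\beta)/\beta}}$. There is a randomized algorithm for the splicing problem that, with high probability, answers all queries correctly using*
$$\tilde O(g+q/\epsilon^2)\,B^{O(1)}\ \text{ evaluations and }\ \tilde O(g+q/\epsilon^2)\,B^{O(1)}2^{O(\beta)}\ \text{ time}.$$
*Each operation may depend on the answers to earlier queries.*

Taking $\beta=\lceil(\log n\log\log n)^{1/3}\rceil$ gives total time
$$\tilde O(g+q/\epsilon^2)\,2^{O((\log n\log\log n)^{1/3})}.$$
Taking $\beta=\lceil\log n/\log\log n\rceil$ gives $B\le\log n$. The algorithm then makes $\tilde O(g+q/\epsilon^2)$ evaluations, and its time is larger by a factor $n^{O(1/\log\log n)}$.

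The idea is as follows. If $x$ and $y$ are joined by a short chain of close pairs, then by (1) they can differ much only at positions where some pair of the chain differs. Samples of those positions suffice to estimate $D(x,y)$. A stored pair is useful at many alignments, so few pairs need to be stored. We proceed in steps:

1. We show how to keep few edges of a growing graph and replace the others by short walks.
2. We show how to write an integer as a small combination of given integers.
3. We combine the two to find walks that arrive at exactly the right alignment.
4. We build a pool that stores samples for the kept edges, using the pool for shorter intervals to draw them.
5. We answer queries from the pool and prove that the answers are accurate.

### 5.1 Short Walks in a Growing Graph

Our graphs are undirected and may have loops and parallel edges.

**Lemma 5.1** *Suppose edges on $N\ge2$ vertices arrive online, and let $H=\lceil2\log^3(2N)\rceil$. A deterministic algorithm can, for each edge, either keep it or return a walk of at most $H$ previously kept edges between its endpoints. It keeps $O(N\log\log 2N)$ edges and takes amortized time polylogarithmic in $N$.*

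**Proof.** We use tiers $i=0,1,\dots$, with $b_i=2^{2^i}$. Tier 0 contains all vertices, and the other tiers are initially empty. For each tier $i$ that contains it, a vertex has:

- a *list* of other vertices of tier $i$, with a walk of at most $5^i$ kept edges to each;
- possibly a *parent* in tier $i+1$, with a walk of at most $2\cdot5^i$ kept edges to it.

When an edge $uu'$ arrives, we start at tier 0 with $(v,v')=(u,u')$. At tier $i$ we hold walks from $u$ to $v$ and from $u'$ to $v'$ of total length less than $5^i$. We apply the first rule that fits.

1. If $v=v'$, or one is on the other's list, return the resulting walk from $u$ to $u'$. Its length is less than $2\cdot5^i$.
2. If both have parents, extend the walks to the parents and move to tier $i+1$. The total length remains below $5^{i+1}$.
3. Otherwise, say $v$ has no parent. Keep the edge and add $v'$ to the list of $v$, with the walk through the new edge.

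When the list of $v$ reaches size $b_i$, we give $v$ a parent. If some member of the list has been *claimed* in tier $i$ by a vertex $z$, the parent is $z$, reached through that member. Otherwise $v$ claims all $b_i$ members, enters tier $i+1$ and is its own parent.

The sets claimed within a tier are disjoint, so the tier sizes satisfy $N_{i+1}\le N_i/b_i$. By induction, $N_i\le2N/b_i$. Each tier therefore keeps at most $N_ib_i\le2N$ edges, and a nonempty tier has $i\le\log\log2N$. Hence every returned walk has length at most $H$. Each list is scanned once, which gives the time bound. ∎

### 5.2 Small Integer Combinations

We use the following known result. It combines slide reduction [14], the exact lattice algorithm of [25], and the reduction from approximate closest vector to approximate shortest vector in [11].

**Fact.** *There is an absolute constant $C$ such that the following holds for all integers $\beta,\rho\ge2$, with $\gamma=\rho^C\beta^{C\rho/\beta}$. In a rational lattice of rank at most $\rho$, the Euclidean shortest vector and closest vector problems can be approximated within factor $\gamma$, deterministically, in time $2^{O(\beta)}$ times a polynomial in the input size.*

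Our lattices may have rank $\Theta(\log n)$, which is too large to apply this directly. However, their determinants are small, so most dimensions can be removed cheaply.

**Lemma 5.2** *Let $s_1,\dots,s_m$ be nonzero integers and $s$ an integer, all of absolute value at most $n$, with $m=O(\log n)$. There is a bound $\kappa=(B\log n)^{O(1)}$ and a deterministic algorithm with running time $2^{O(\beta)}(\log n)^{O(1)}$ that does one of the following:*

- *it finds $z\in\mathbb Z^m$ with $\sum_i z_is_i=s$ and $\|z\|_1\le\kappa$;*
- *it correctly reports that this equation has no solution in $\{-1,0,1\}^m$.*

**Proof.** The cases $s=0$ and $m=0$ are trivial. Let $\Lambda_j\subset\mathbb Z^m$ consist of the vectors $z$ supported on the first $j$ coordinates with $\sum_i z_is_i=0$. This lattice has rank $j-1$ and determinant
$$\|(s_1,\dots,s_j)\|_2/\gcd(s_1,\dots,s_j)\le n\sqrt m.$$
Put $\rho=1+\lceil\sqrt{\beta\log n/\log\beta}\,\rceil$, take $\gamma$ from the Fact, and let $L=\gamma\sqrt\rho\,(n\sqrt m)^{1/\rho}$. Then
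$$\log L=O\Big(\log\log n+\frac{\rho\log\beta}{\beta}+\frac{\log n}{\rho}\Big)=O(\log\log n+\log B).$$

For $j=\rho+1,\dots,m$ we select one vector of $\Lambda_j$, as follows. Let $E$ be the span of the $j-\rho-1$ independent vectors already selected, and let $\pi$ be the projection orthogonal to $E$. The lattice $\pi(\Lambda_j)$ has rank $\rho$. Its determinant is $\det\Lambda_j/\det(\Lambda_j\cap E)\le n\sqrt m$, because an integer lattice has determinant at least 1. By Minkowski's theorem and the Fact, we find $v\in\Lambda_j$ with $0<\|\pi v\|_2\le L$, and we select it.

All Gram–Schmidt vectors of the selected sequence have length at most $L$. By nearest plane rounding [4], we can therefore subtract from any vector an integer combination of the selected ones, leaving a component in their span of length at most $L\sqrt m/2$. We round each vector in this way before selecting it, so all numbers have polylogarithmically many bits.

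Now let $E$ and $\pi$ refer to all the selected vectors. Then $\pi(\Lambda_m)$ has rank less than $\rho$. Find an integer solution $z^0$ by Euclid's algorithm, and report failure if there is none. The set of all solutions is $z^0+\Lambda_m$. One approximate closest vector computation in $\pi(\Lambda_m)$ gives a solution $z$ for which $\|\pi z\|_2$ is at most $\gamma$ times its minimum. Round $z$ against the selected vectors, which changes neither $\pi z$ nor $\sum_i z_is_i$.

If a solution in $\{-1,0,1\}^m$ exists, then $\|\pi z\|_2\le\gamma\sqrt m$, and so
$$\|z\|_1\le\sqrt m\,(\gamma\sqrt m+L\sqrt m/2)\le2mL.$$
We return $z$ if this bound holds and report failure otherwise. ∎

### 5.3 Walks with a Prescribed Slip

Suppose now that each edge has an orientation and an integer *slip*. Traversing the edge backwards negates its slip. The slip of a walk is the sum of the slips of its steps.

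**Example 5.1** Suppose a series is close to its own shifts by 5 and by 7. Then it is fairly close to its shift by $3=5-7+5$. We take the steps in this order, through the displacements $0,5,-2,3$, so as to stay near the stretch on which the closeness is known. ∎

**Lemma 5.3** *Suppose edges on $N$ vertices arrive online with slips of absolute value at most $\lambda$, where $(H+1)\lambda\le n$. A deterministic algorithm keeps $O(N\log(nN))$ of them. For each arriving edge, it returns a walk of kept edges, possibly the edge itself, with the same endpoints and the same slip. The walk has at most $K=(H+1)(\kappa+1)$ edges, and each of its prefixes has slip of absolute value at most $3(H+1)\lambda$. The amortized time per edge is $(K+2^{O(\beta)})\log^{O(1)}(nN)$.*

**Proof.** Put $M=(H+1)\lambda$. Every vertex stores some closed walks that start there, each with at most $H+1$ edges.

Let the new edge go from $u$ to $u'$ with slip $\sigma$, and pass it to Lemma 5.1. If it is kept there, we are done. Otherwise we receive a walk $P$ from $u$ to $u'$. Let $s$ be $\sigma$ minus the slip of $P$, so that $|s|\le M$. Apply Lemma 5.2 to $s$ and the slips $s_1,\dots,s_m$ of the closed walks stored at $u$.

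If this fails, keep and return the edge. Also store at $u$ the closed walk formed by the edge followed by $P$ reversed. Its slip $s$ is nonzero and is not a $\{-1,0,1\}$ combination of the earlier slips. Consequently the slips stored at a vertex have distinct subset sums. This gives $2^m\le2mn+1$, so $m=O(\log n)$, which proves the bound on kept edges.

Otherwise we obtain $z$. Traverse the $i$-th closed walk $|z_i|$ times, backwards if $z_i<0$, and finish with $P$. The total slip is $\sigma$ and the length is at most $K$.

It remains to order the closed walks. Take one of positive slip when the running total is at most $s$, and one of negative slip otherwise. Such a walk is available as long as any remain, since the remaining slips are nonzero and sum to $s$ minus the running total. The running total starts within $M$ of $s$ and stays there, so its absolute value is at most $2M$. Inside one closed walk or inside $P$, it changes by at most a further $M$. ∎

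### 5.4 The Pool of Links

Put $h=\lceil\log n\rceil$, $\delta=1/h$ and $\zeta=(1+\delta)^h<3$. We define two mutually recursive procedures. Both take equally long intervals $x,y$ and a number $r\ge D(x,y)$.

- $\mathrm{Bound}(x,y,r)$ should return a number between $D(x,y)$ and $\min\{r,\,D(x,y)+\delta r/2\}$.
- $\mathrm{Draw}(x,y,r)$ should return each position $t$ with probability $c(x_t,y_t)/(\zeta r)$, and fail with the remaining probability.

**Drawing a Position.** Draw is $\mathrm{Draw}_h$, where $\mathrm{Draw}_i$ handles lengths up to $2^i$ as follows. If $r<1$, it fails. If the length is 1, it returns the only position with probability $D(x,y)/((1+\delta)^ir)$.

Otherwise it splits the pair of intervals into halves and calls Bound on each half with parameter $r$, obtaining $r_0$ and $r_1$. With probability $r_b/((1+\delta)r)$ it continues with $\mathrm{Draw}_{i-1}$ on half $b$, with parameter $r_b$. With the remaining probability it fails. If these two probabilities sum to more than 1, the algorithm aborts.

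**Blocks and Frames.** Let $w_0$ be the least power of two such that $w_0\ge3H+5$, where $H$ is computed from $N=6Gw_0$. Then $w_0=O(\log^3G)$, and so $K=\tilde O(B^{O(1)})$. A *width* is a power of two $w$ with $w_0\le w\le n$. A *scale* is a power of two $R$ with $1\le R<2n\Phi$.

Consider intervals of length $\ell$. The *frame* of a range $[jw,(j+1)w)$ is $[(j-1)w,(j+2)w)$. The *blocks* are the maximal ranges of this form, over all widths, whose frames lie in $[0,\ell)$. They are disjoint and cover all but $O(w_0)$ positions. By maximality, a block of width $w$ either has $j=1$ or ends in $(\ell-3w,\ell-w]$. So there are at most $3h$ blocks.

**Vertices and Links.** For each width $w$ and scale $R$ we run one copy of Lemma 5.3, with $\lambda=w/w_0$.

Given a block of $x$ of width $w$, descend to the lowest tree node $v$ that contains its frame. Write the start of the block within $v$ as $j+a$, where $\lambda$ divides $j$ and $0\le a<\lambda$. We call $u=(v,j)$ the *vertex* of the block and $a$ its *offset*. The frame meets both children of $v$, so the block starts within $2w$ of their boundary. Each node thus gives at most $4w_0+2$ vertices, and there are at most $N$ in all.

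Write $u[z]$ for the interval of $v$ of length $w$ that starts at $j+z$. Corresponding blocks $u[a]$ of $x$ and $u'[a']$ of $y$ define an edge from $u$ to $u'$ with slip $a'-a$.

A kept edge is called a *link*. A link of scale $R$ stores its two frames and the results of $k$ calls of Draw on them with parameter $R$. These results are its *sample*, and $k$ is fixed in Lemma 5.6. The links form our pool.

The recursion is well founded. Drawing from frames of length $3w$ calls Bound only on lengths at most $3w/2$, whose blocks have width at most $w/2$. In particular, the sample of a link is complete before the link is used.

**Computing a Bound.** Bound is called only with $1\le r\le n\Phi$. Let $R<2r$ be the least scale with $R\ge r$. We compute the cost outside the blocks directly. For each block, we submit its edge to the graph of its width and of scale $R$, and we draw a sample if the edge is kept.

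We receive a walk $e_1,\dots,e_m$ through vertices $u_0,\dots,u_m$. Let $z_i$ be the offset $a$ plus the slip of the first $i$ steps, and put $x^i=u_i[z_i]$. Then $x^0$ is the block of $x$ and $x^m$ is the block of $y$. Moreover,
$$|z_i|\le(3H+4)\lambda\le w-\lambda.$$
Since all offsets lie in $[0,\lambda)$, the interval $x^{i-1}$ lies inside the frame of $e_i$ at $u_{i-1}$, starting at some position $o_i$. By the definition of slip, $x^i$ starts at the same position of the other frame. Define
$$f(t)=\frac{c(x^0_t,x^m_t)}{\sum_{i=1}^m c(x^{i-1}_t,x^i_t)},$$
with $f(t)=0$ if the denominator vanishes or $t\notin[0,w)$. By (1) we have $0\le f\le F:=(2K)^{p-1}$, and
$$D(x^0,x^m)=\sum_{i=1}^m\ \sum_t c(x^{i-1}_t,x^i_t)f(t). \tag{2}$$
We estimate the $i$-th inner sum by
$$\frac{\zeta R}{k}\sum_{\tau}f(\tau-o_i), \tag{3}$$
where $\tau$ runs over the successful draws in the sample of $e_i$.

Let $S$ be the directly computed cost plus the estimates (3) over all steps of all blocks. Bound returns $\min\{r,\,S+\delta r/4\}$.

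### 5.5 Using the Pool to Compute Distances

To answer a query, start with $r=n\Phi$. While $r\ge1$ and $\mathrm{Bound}(x,y,r)\le r/2$, halve $r$. If $r$ falls below 1, answer 0.

Otherwise, call $\mathrm{Draw}(x,y,r)$ until it has succeeded $k'=\Theta(\epsilon^{-2}\log(gn))$ times. Following Huber [17], attach an independent exponential variable of mean 1 to every call, successful or not. Let $Z$ be the sum of these variables, and answer $\zeta rk'/Z$.

For the analysis we consider an *ideal run*, in which every value returned by Bound is moved to the nearest point of its required range. By induction, every call in this run satisfies $r\ge D(x,y)$. For the calls made by a new link, this holds because its frames lie inside the intervals being compared. The real and ideal runs coincide until some value has to be moved.

**Lemma 5.4** *In the ideal run, Draw has its required distribution, conditioned on everything that precedes the call.*

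**Proof.** We show by induction that $\mathrm{Draw}_i$ returns $t$ with probability $c(x_t,y_t)/((1+\delta)^ir)$, read as 0 when the cost is 0. If $r<1$, all costs vanish. The case of length 1 is immediate.

Otherwise $r_0+r_1\le D(x,y)+\delta r\le(1+\delta)r$, so the algorithm does not abort. Condition on both calls of Bound. A position $t$ of positive cost in half $b$ is then returned with probability
$$\frac{r_b}{(1+\delta)r}\cdot\frac{c(x_t,y_t)}{(1+\delta)^{i-1}r_b}=\frac{c(x_t,y_t)}{(1+\delta)^ir}. \tag{4}$$
This value does not depend on what happened in those two calls. ∎

**Lemma 5.5** *In the ideal run, conditioned on everything up to the end of the halving loop, the answer to a query is distributed as $D(x,y)\,k'/\Gamma$, where $\Gamma$ is a sum of $k'$ independent exponential variables of mean 1. If $D(x,y)>0$, then $D(x,y)\le r\le4D(x,y)$ when the loop ends.*

**Proof.** Write $D=D(x,y)$. The loop maintains $r\ge D$, so if it ends with $r<1$ then $D=0$. If it ends with $r\ge1$, then $D+\delta r/2>r/2$, and hence $D\ge r/4$.

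In the latter case, by Lemma 5.4, the calls of Draw succeed independently with probability $\theta=D/(\zeta r)\ge1/12$. The exponential variables up to and including a success sum to an exponential variable of mean $1/\theta$. Hence $Z$ is distributed as $\Gamma/\theta$. ∎

By Chernoff bounds, with high probability every query of the ideal run is answered correctly and makes $O(k')$ calls of Draw. It remains to show that the real run is the same.

**Lemma 5.6** *For a suitable $k=O(h^4K^3F^2\log(gn\Phi))$, with high probability no value is moved in the ideal run.*

**Proof.** Consider a link of width $w$ and scale $R$, with frames $X,Y$. A *test* consists of a position $o\in[0,2w]$ and a sequence of at most $K+1$ intervals of length $w$, taken from the nodes that exist at the end of the run. The sequence defines a function $f$ as above. There are $(gn)^{O(K)}$ tests. Call the link *good* if, for every test, expression (3) with $o_i=o$ is within $\delta R/(24hK)$ of
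$$\sum_t c(X_t,Y_t)f(t-o).$$

Suppose all links are good. A call of Bound uses at most $3hK$ estimates. By (2), it has $|S-D(x,y)|\le\delta R/8\le\delta r/4$, so its value is not moved.

The tests depend on future operations, which may depend on our answers. We claim that, given the history when a link is started, its sample is nevertheless independent of all future answers and operations.

The link is created during some outermost call of Bound. That call belongs either to the halving loop of a query or to a step of one of the query's own draws. Condition on the history up to the end of that call.

- In the first case, Lemma 5.5 shows that the law of the answer depends only on the true distance.
- In the second case, (4) shows that the success probability of the current draw was fixed before the call. Later draws succeed with the fixed probability $\theta$.

In both cases, the law of the answer is unaffected by anything that happened during the call. By Lemma 5.5, the law of each later answer depends only on the distance queried. The user sees only answers, so the claim follows.

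We may therefore condition on the history at the start of the link and on the final set of nodes. The tests are now fixed, and by Lemma 5.4 the $k$ draws are independent and have the required distribution. For each test, (3) is an average of $k$ independent variables in $[0,3RF]$ with the stated mean. By Hoeffding's inequality, the test fails with probability at most
$$2\exp\big(-2k\,(\delta/(72hKF))^2\big).$$
By Lemma 5.3 there are $O(N\log(nN))$ links for each width and scale. A union bound over links and tests completes the proof. ∎

## 6 Implementation Issues

### 6.1 Counting the Work

There are $O(\log n\log(n\Phi))$ graphs, so there are $\tilde O(g)$ links in total. This bound holds *however many edges are submitted*. That is why the overhead does not multiply from one width to the next.

Each link makes $k$ calls of Draw. Each query makes $O(k')$ calls of Draw and $O(\log(n\Phi))$ direct calls of Bound. Each Draw makes at most $2h$ direct calls of Bound. The total number of calls of Bound is therefore $\tilde O(gk+q/\epsilon^2)$.

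Apart from drawing samples for new links, which we have just counted, one call of Bound makes $\tilde O(K^2k)$ evaluations. Its amortized time is $\tilde O(K^2k+2^{O(\beta)})$. Both $K$ and $k$ are $\tilde O(B^{O(1)})$. Together with Lemmas 5.5 and 5.6, this proves Theorem 5.1. ∎

### 6.2 The Need for Amortization

One query may create many links. For general costs, expensive operations cannot be avoided.

**Theorem 6.1** *Suppose an algorithm handles all costs of order 1, answers each query correctly with probability at least $2/3$, and makes at most $\tau\ge1$ evaluations per operation. Then $\tau=\Omega(n^{1/3})$, even for $g=O(n)$ and $\Phi=1$.*

**Proof.** Build $m$ series of length $\ell=10\tau$ from distinct observations, and then query a random pair of them. In one instance, corresponding observations of that pair have cost 0, and all other pairs of distinct observations have cost 1. The second instance is the same, except that one random position of the queried pair has cost 1. The correct answers are incompatible. So on the first instance the algorithm must evaluate the exceptional position with probability at least $1/3$.

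Before the query it makes $O(m\ell\tau)$ evaluations, and they all return the same values as under uniform costs until it compares the two chosen series. This happens with probability $O(\ell\tau/m)$, which is at most $1/10$ for a suitable $m=O(\tau^2)$. During the query it finds the exceptional position with probability at most $\tau/\ell=1/10$. The construction uses $O(\tau^3)$ operations and observations, so we have a contradiction unless $\tau^3=\Omega(n)$. ∎

## 7 Extensions

**A Fixed Series.** If all queries concern intervals of one series $V$, no lattice computation is needed. Take the starting positions in $V$ as vertices. All offsets and slips are then 0, so Lemma 5.1 replaces Lemma 5.3 and $K=H$. The same proof gives total time $\tilde O(n+q/\epsilon^2)$.

This extends the trend algorithms of [18] to every cost of fixed order. For a length $T$, let $v_0,\dots,v_{m-1}$ be the $m=\lfloor n/T\rfloor$ consecutive pieces of $V$ of length $T$, and put $C^i(T)=\sum_jD(v_i,v_j)$. Over a given range of lengths, a relaxed period minimizes $C^0(T)$ and an average trend minimizes $C^i(T)$.

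**Theorem 7.1** *For a cost of fixed order with nonzero values in $[1,\Phi]$, all the values $C^i(T)$ can be approximated within $1\pm\epsilon$ in time $\tilde O(n/\epsilon^2)$, with high probability.*

**Proof.** We use the weighted sampling idea of [6]. Fix $T$ and let $C^*=\min_iC^i$. Apply Definition 1 through a minimizing piece: a uniformly random index $z$ has $\mathbb E\,C^z\le2^pC^*$. Try $O(\log(n/\epsilon))$ random indices, estimating all their distances within $1\pm1/3$, and keep the best. With high probability it satisfies $C^z=O(C^*)$. If $C^z=0$, every $C^i$ is 0.

Otherwise let $d_j$ be the estimate of $D(v_z,v_j)$, and put
$$\pi_j=\frac1{2m}+\frac{d_j}{2\sum_l d_l}.$$
Averaging Definition 1 over the intermediate piece gives $D(v_i,v_z)=O((C^i+C^z)/m)=O(C^i/m)$. A second application gives $D(v_i,v_j)=O(C^i\pi_j)$.

To estimate $C^i$, pick $j$ according to $\pi$, run the halving loop on $(v_i,v_j)$, and call Draw once. Record $\zeta r/\pi_j$ on success and 0 otherwise. In the ideal run, Lemmas 5.4 and 5.5 show that this value is $O(C^i)$ and has conditional mean $C^i$. By Azuma's inequality, an average of $\tilde O(\epsilon^{-2})$ such values suffices. There are $\sum_T\lfloor n/T\rfloor=O(n\log n)$ pairs $(i,T)$. ∎

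**Compressed Series.** A straight-line grammar with $g$ rules is a sequence of $g$ Make and Concatenate operations. Suppose it describes two series of length $n$, and the cost is as in Theorem 5.1. Then their distance can be approximated within $1\pm\epsilon$, with high probability and without decompression, in time
$$\tilde O(g+\epsilon^{-2})\,2^{O((\log n\log\log n)^{1/3})}.$$

## 8 Related Work

The pool of [18] was extended to tables and to $L_p$ with $0<p\le2$ in [9]. Deng et al. [10] give sketch-based distance oracles for symmetric norms; for $L_p$ with $p>2$, their time per distance is polynomial in the dimension. Efremenko and Porat [12] approximate the distances between a fixed pattern and a text under a general metric. They need random partitions of the alphabet prepared in advance, whereas we need only evaluations of the metric.

The closest work on updates is by Clifford et al. [8], who approximate Hamming distances under substitutions of single symbols. Substitutions leave all other symbols in place, so the alignment problem treated here does not arise. Dynamic string structures [24, 16] support our updates and can list mismatches one at a time, as used in [7], but that takes time proportional to the distance. Kociumaka, Mukherjee and Saha [21] maintain edit distance under single edits in $n^{o(1)}$ time, with an approximation factor of $n^{o(1)}$.

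For grammar-compressed strings, equality is decidable in polynomial time [26], while exact Hamming distance is #P-complete [23]. The exact algorithms in [1, 15] take time polynomial in the uncompressed length.

Several of our ingredients are borrowed:

- Discarding edges that have short detours is the principle of greedy spanners [2]. Doubly exponential hierarchies like that of Lemma 5.1 appear in [13].
- Plandowski [26] discards comparisons of compressed strings that follow from others.
- The subset sum count is the usual bound for dissociated sets [28], and lattices have long been used for subset sum problems [22].
- Identity (2) is a weighted form of the estimator of Karp, Luby and Madras [20].
- Draw follows the reduction from sampling to counting [19]. Alternating stored samples with estimates, level by level, appears in [3].

Our contribution is the reduction of distances between spliced series to walks with a prescribed slip, together with an efficient way of finding those walks.

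## 10 Concluding Remarks

We showed that approximate distances between intervals can be maintained under cutting, concatenation and copying in subpolynomial amortized time. The only property of the cost that we use, besides bounded spread, is a relaxed triangle inequality. The results are asymptotic: the hidden exponents are large, and we have not implemented the method.

We have not obtained polylogarithmic time for spliced series. The only obstacle in our proof is Lemma 5.2. A version of it with polylogarithmic running time and coefficients would give total time $\tilde O(g+q/\epsilon^2)$. It is also open whether explicit costs, such as Hamming distance, allow comparable worst-case bounds.

## References

[1] A. Abboud, A. Backurs, K. Bringmann, and M. Künnemann. Fine-Grained Complexity of Analyzing Compressed Data. *FOCS*, 2017.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On Sparse Spanners of Weighted Graphs. *Discrete Comput. Geom.*, 1993.

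[3] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA Admits an FPRAS. *J. ACM*, 2021.

[4] L. Babai. On Lovász' Lattice Reduction and the Nearest Lattice Point Problem. *Combinatorica*, 1986.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An Information Statistics Approach to Data Stream and Communication Complexity. *J. Comput. Syst. Sci.*, 2004.

[6] S. Chechik, E. Cohen, and H. Kaplan. Average Distance Queries through Weighted Samples in Graphs and Metric Spaces. *APPROX-RANDOM*, 2015.

[7] R. Clifford, P. Gawrychowski, T. Kociumaka, D. P. Martin, and P. Uznański. The Dynamic k-Mismatch Problem. arXiv:2105.06166.

[8] R. Clifford, A. Grønlund, K. G. Larsen, and T. Starikovskaya. Upper and Lower Bounds for Dynamic Data Structures on Strings. *STACS*, 2018.

[9] G. Cormode, P. Indyk, N. Koudas, and S. Muthukrishnan. Fast Mining of Massive Tabular Data via Approximate Distance Computations. *ICDE*, 2002.

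[10] Y. Deng, Z. Song, O. Weinstein, and R. Zhang. Fast Distance Oracles for Any Symmetric Norm. arXiv:2205.14816.

[11] C. Dubey and T. Holenstein. Approximating the Closest Vector Problem Using an Approximate Shortest Vector Oracle. *APPROX-RANDOM*, 2011.

[12] K. Efremenko and E. Porat. Approximating General Metric Distances Between a Pattern and a Text. *SODA*, 2008.

[13] S. Forster, Y. Nazari, and M. Probst Gutenberg. Deterministic Incremental APSP with Polylogarithmic Update Time and Stretch. *STOC*, 2023.

[14] N. Gama and P. Q. Nguyen. Finding Short Lattice Vectors within Mordell's Inequality. *STOC*, 2008.

[15] A. Ganesh, T. Kociumaka, A. Lincoln, and B. Saha. How Compression and Approximation Affect Efficiency in String Distance Measures. *SODA*, 2022.

[16] P. Gawrychowski, A. Karczmarz, T. Kociumaka, J. Łącki, and P. Sankowski. Optimal Dynamic Strings. *SODA*, 2018.

[17] M. Huber. A Bernoulli Mean Estimate with Known Relative Error Distribution. *Random Structures & Algorithms*, 2017.

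[18] P. Indyk, N. Koudas, and S. Muthukrishnan. Identifying Representative Trends in Massive Time Series Data Sets Using Sketches. *VLDB*, 2000.

[19] M. Jerrum, L. Valiant, and V. Vazirani. Random Generation of Combinatorial Structures from a Uniform Distribution. *Theor. Comput. Sci.*, 1986.

[20] R. Karp, M. Luby, and N. Madras. Monte-Carlo Approximation Algorithms for Enumeration Problems. *J. Algorithms*, 1989.

[21] T. Kociumaka, A. Mukherjee, and B. Saha. Approximating Edit Distance in the Fully Dynamic Model. *FOCS*, 2023.

[22] J. Lagarias and A. Odlyzko. Solving Low-Density Subset Sum Problems. *J. ACM*, 1985.

[23] Y. Lifshits. Processing Compressed Texts: A Tractability Border. *CPM*, 2007.

[24] K. Mehlhorn, R. Sundar, and C. Uhrig. Maintaining Dynamic Sequences under Equality Tests in Polylogarithmic Time. *Algorithmica*, 1997.

[25] D. Micciancio and P. Voulgaris. A Deterministic Single Exponential Time Algorithm for Most Lattice Problems Based on Voronoi Cell Computations. *SIAM J. Comput.*, 2013.

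[26] W. Plandowski. Testing Equivalence of Morphisms on Context-Free Languages. *ESA*, 1994.

[27] W. Rytter. Application of Lempel–Ziv Factorization to the Approximation of Grammar-Based Compression. *Theor. Comput. Sci.*, 2003.

[28] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
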